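# A short proof of root-n consistency for undersmoothed local linear backfitting

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the bias, variance and root-$n$ consistency results of Opsomer and Ruppert for local linear backfitting in semiparametric additive models. The kernel is taken to be a density that is positive at the origin. With one nonparametric term, the leading bias and variance follow for $h\to0$, $nh\to\infty$ from a deterministic bound on the smoother matrix and one mean-square calculation. Asymptotic normality follows if also $nh^4\to0$. With several terms, we assume identifiable components, marginal densities bounded below on intervals, and $nh_d/\log n\to\infty$. One more lemma then gives the same conclusions, with explicit constants in place of the original orders of magnitude. The variance remainder originally stated for one term is false when $nh^2\to\infty$, and we prove a corrected one under Lipschitz and fourth-moment conditions.

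**Key Words:** partially linear model, local linear regression, leverage, instrumental variable.

## 1 Introduction

A semiparametric additive model describes a response by a linear function of some covariates and unspecified smooth functions of the others:

$$Y=\alpha+X^T\beta+\sum_{d=1}^D m_d(Z_d)+\varepsilon. \tag{1}$$

The case $D=1$ is the partially linear model. A customary way to fit (1) is *backfitting* (Buja *et al.* (1989)), in which each term is required to be the fit to its own partial residuals. It is natural to ask whether the resulting estimator $\hat\beta$ converges at the parametric rate.

Rice (1986) and Speckman (1988) found that in general it does not when the smoothing is tuned to the nonparametric term. Opsomer and Ruppert (1999) showed that, for local linear smoothers, a smaller bandwidth restores the rate. Their Theorem 2.1 gives the conditional bias and variance for $D=1$, and their Theorem 2.2 gives the orders of both for every $D$. The proofs they outline expand double and triple sums of smoother weights, drawing on Ruppert and Wand (1994) and Opsomer and Ruppert (1997). They reach $D>1$ by a recursion on the number of terms (see Opsomer (2000)).

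Hu *et al.* (2004) and Van Keilegom and Carroll (2007) later compared backfitting with profiling, for clustered data and for general criterion functions respectively. Yu *et al.* (2011) found the information bound for (1) and attained it with a different estimator, built on the smooth backfitting of Mammen *et al.* (1999). For ordinary backfitting, even solvability of the equations is delicate. Opsomer and Ruppert (1997) obtain it for nearly independent covariates, and Xia (2009) studies the removal of that condition for two Nadaraya–Watson smoothers.

In this article we treat $\hat\beta$ as an instrumental variable estimator and show that the instrument converges in empirical mean square. Each quadratic form in the variance then converges by the law of large numbers. The argument needs no multiple sums, no recursion and, for the leading terms, no separate analysis of the boundary. The only result quoted from outside the standard textbooks is the matrix Bernstein inequality, which is needed only for $D>1$.

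Several ingredients have earlier sources. The closest in spirit is Speckman (1988), who works with norm conditions on the smoother and its transpose. Our Lemma A.1 combines the Gauss–Markov comparison with a covering argument from distribution-free consistency theory (Stone (1977), Devroye and Wagner (1980)). The comparison matrix in Lemma A.2 is the "internal" kernel estimator discussed by Jones *et al.* (1994). For $D>1$, we use compactness of conditional expectations as in Breiman and Friedman (1985) and Mammen *et al.* (1999). We compare empirical and population norms as in Stone (1985) and Cohen *et al.* (2013).

Section 2 states the results for one nonparametric term (Section 2.1) and for several (Section 2.2). Section 3 corrects the variance remainder, and Section 4 compares our assumptions with the original ones. The Appendix contains the proofs.

## 2 Asymptotic Properties

The data are $n$ independent observations from (1). The error is independent of the covariates, with mean 0 and variance $\sigma^2\in(0,\infty)$. We assume $\mathrm E|X|^2<\infty$, and the intercept allows us to take $\mathrm EX=0$. The design matrix $\mathbf X$ has its columns centered at their sample means. For any other variable, boldface denotes the array of its $n$ sample values.

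### 2.1 One Nonparametric Term

Let $D=1$, and let $S$ be the local linear smoother matrix. Thus $(Sy)_i$ is the value at $Z_i$ of the line fitted to the points $(Z_j,y_j)$ by least squares with weights $K((Z_j-Z_i)/h)$. If only the $i$th point has positive weight, this value is $y_i$. The backfitting estimator is

$$\hat\beta=\{\mathbf X^T(I-S)\mathbf X\}^{-1}\mathbf X^T(I-S)\mathbf Y.$$

Write $\mu_2=\int u^2K(u)\,du$. Our assumptions are:

**(AS.I)** $K$ is a continuous symmetric probability density that vanishes outside $[-1,1]$, and $K(0)>0$.

**(AS.II)** $Z$ has compact support, on which its density $f$ is bounded away from zero and infinity.

**(AS.III)** $h\to0$ and $nh\to\infty$.

**(AS.IV)** $m$ is twice continuously differentiable on a compact interval containing the support of $Z$.

Put $\eta=X-\mathrm E(X|Z)$ and $\Sigma=\mathrm E(\eta\eta^T)=\mathrm E\{\mathrm{var}(X|Z)\}$.

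**Theorem 2.1** *Assume (AS.I)–(AS.IV), and let $\Sigma$ be nonsingular. Then $\hat\beta$ exists with probability tending to one, and*

$$\mathrm E(\hat\beta-\beta\,|\,\mathbf X,\mathbf Z)=-\frac{\mu_2}{2}h^2\,\Sigma^{-1}\mathrm{cov}(X,m''(Z))+o_p(h^2),$$

$$\mathrm{var}(\hat\beta\,|\,\mathbf X,\mathbf Z)=\frac{\sigma^2}{n}\Sigma^{-1}+o_p\Big(\frac1n\Big).$$

The size of the last remainder is the subject of Section 3.

**Corollary 2.1** *If in addition $nh^4\to0$, in particular if $h\propto n^r$ with $-1<r<-1/4$, then $\sqrt n(\hat\beta-\beta)\Rightarrow\mathcal N(0,\sigma^2\Sigma^{-1})$.*

Both results come from one identity. Define the instrument $U=(I-S)^T\mathbf X$. Since $S$ reproduces constants, $U^T\mathbf 1=0$, and so

$$\hat\beta-\beta=(U^T\mathbf X)^{-1}U^T(\mathbf m+\boldsymbol\varepsilon). \tag{2}$$

It is therefore enough to show that $U$ is close to $\boldsymbol\eta$ and to evaluate $U^T\mathbf m$.

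### 2.2 Extension to Several Nonparametric Terms

Let $S_d$ be the local linear smoother for $Z_d$ with bandwidth $h_d$. Put $\Gamma=I-\mathbf 1\mathbf 1^T/n$ and $S_d^*=\Gamma S_d$. The estimators solve

$$\mathbf X^T\Big(\mathbf Y-\mathbf X\hat\beta-\sum_k\hat{\mathbf m}_k\Big)=0,\qquad \hat{\mathbf m}_d=S_d^*\Big(\mathbf Y-\mathbf X\hat\beta-\sum_{k\ne d}\hat{\mathbf m}_k\Big),\quad d=1,\dots,D. \tag{3}$$

We keep (AS.I) and replace the other assumptions by:

**(AS.II′)** $(Z_1,\dots,Z_D)$ has a bounded density. Each $Z_d$ is supported on a compact interval, on which its density $f_d$ is bounded away from zero. The components are identifiable: a sum $\sum_d\phi_d(Z_d)$ of square-integrable terms with mean zero vanishes almost surely only if every term does.

**(AS.III′)** $h_d\to0$ and $nh_d/\log n\to\infty$ for each $d$.

**(AS.IV′)** Each $m_d$ is twice continuously differentiable on the support of $Z_d$.

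Assumption (AS.II′) holds, for example, if the support is a compact rectangle on which the joint density is continuous and positive. We show in the Appendix that (AS.II′) gives a unique square-integrable decomposition

$$X=\sum_d\gamma_d(Z_d)+\eta,\qquad \mathrm E\gamma_d(Z_d)=0,\quad \mathrm E(\eta|Z_d)=0\quad\text{for all }d. \tag{4}$$

Again let $\Sigma=\mathrm E(\eta\eta^T)$.

**Theorem 2.2** *Assume (AS.I) and (AS.II′)–(AS.IV′), and let $\Sigma$ be nonsingular. With probability tending to one, (3) has a unique solution, and*

$$\mathrm E(\hat\beta-\beta\,|\,\mathbf X,\mathbf Z)=-\frac{\mu_2}{2}\Sigma^{-1}\sum_d h_d^2\,\mathrm{cov}(\gamma_d(Z_d),m_d''(Z_d))+o_p\Big(\sum_dh_d^2\Big),$$

$$\mathrm{var}(\hat\beta\,|\,\mathbf X,\mathbf Z)=\frac{\sigma^2}{n}\Sigma^{-1}+o_p\Big(\frac1n\Big).$$

*If also $nh_d^4\to0$ for all $d$, in particular if $h_d\propto n^r$ with $-1<r<-1/4$, then $\sqrt n(\hat\beta-\beta)\Rightarrow\mathcal N(0,\sigma^2\Sigma^{-1})$.*

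This contains the orders $O_p(\sum_dh_d^2)$ and $O_p(1/n)$ of Opsomer and Ruppert (1999), as well as their root-$n$ consistency. For Gaussian errors, $\sigma^2\Sigma^{-1}$ is the efficient variance given by Yu *et al.* (2011, Theorem 1).

## 3 The Remainder in the Variance

For $D=1$, Opsomer and Ruppert (1999) state the variance remainder as $O_p(h^2/n+1/(n^2h))$. A rate requires information about $X$ that (AS.I)–(AS.IV) do not supply. Even for very regular $X$, however, the term $h^2$ must be replaced by $h$.

**Theorem 3.1** *Let the assumptions of Theorem 2.1 hold.*

*(a) Suppose that the support of $Z$ is an interval on which $f$ and $g(z)=\mathrm E(X|Z=z)$ are Lipschitz, and that $\mathrm E(|X|^4|Z)$ is bounded. Then*

$$\mathrm{var}(\hat\beta\,|\,\mathbf X,\mathbf Z)=\frac{\sigma^2}{n}\Sigma^{-1}+O_p\Big(\frac hn+\frac1{n^2h}\Big).$$

*(b) Let $Z$ be uniform on $[0,1]$ and $X=Z-\frac12+\eta$, with $\eta$ standard normal and independent of $Z$, so that $\Sigma=1$. If $nh^2\to\infty$, then*

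$$\mathrm{var}(\hat\beta\,|\,\mathbf X,\mathbf Z)-\frac{\sigma^2}{n}\ \ge\ \frac{\sigma^2h}{n}\Big\{\frac{3\mu_2^2}{128}+o_p(1)\Big\}.$$

When $nh^2=O(1)$, the remainder in (a) is the originally stated one, since both are $O_p(1/(n^2h))$. When $nh^2\to\infty$, the original remainder is $o_p(h/n)$, and (b) refutes it. The extra term comes from the boundary, where $S$ reproduces constants but $S^T$ does not. It does not affect root-$n$ consistency.

## 4 Discussion

Apart from Section 3, our hypotheses go beyond the printed ones of Opsomer and Ruppert (1999) in three places.

First, we take the least squares weights to be nonnegative, with $K(0)>0$. Their kernel assumption does not mention sign. The remark that closes the Appendix covers the remaining kernels for interval supports and $nh/\log n\to\infty$. For signed kernels it also requires the local fits to be uniformly nonsingular.

Second, for $D>1$ they assume a continuous positive density on a compact support of unspecified shape. This implies (AS.II′) for rectangles. Some restriction on the shape is needed, since the components are not identifiable if the support consists of two disjoint squares along a diagonal.

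Third, for $D>1$ we require $nh_d/\log n\to\infty$ rather than $nh_d\to\infty$. This includes every bandwidth in their root-$n$ statement. If $nh_d=o(\log n)$, then with probability tending to one some observation is alone in its window, and the matrix inverse in their definition of $S_d$ does not exist. To see this, transform $Z_d$ to a uniform variable and write the spacings as normalized independent exponentials. Each of about $n/2$ disjoint adjacent pairs has both members above $\frac14\log n$ with probability $n^{-1/2}$, so with probability tending to one some pair does. As $f_d$ is bounded, the corresponding gaps are at least of order $(\log n)/n$. We do not treat the borderline case $nh_d\asymp\log n$ when $D>1$.

All our results concern the solution of the backfitting equations. We make no claim about convergence of the iteration used to compute it.

## A Appendix: Proofs

Positive constants $c,C$ do not depend on $n$, the bandwidths or the data, and $n$ is large enough that $h\le1\le nh$. For $v,v'\in\mathbb R^n$, let $\langle v,v'\rangle=n^{-1}v^Tv'$ and $\|v\|^2=\langle v,v\rangle$. Square matrices carry the operator norm, and $\|V\|_2^2=\mathrm EV^2$.

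For a square-integrable function $V$ of the covariates, write $v\approx V$ if $\|v-\mathbf V\|\to0$ in probability. The law of large numbers and the Cauchy–Schwarz inequality give

$$v\approx V,\quad v'\approx V'\quad\Longrightarrow\quad\langle v,v'\rangle=\mathrm E(VV')+o_p(1). \tag{5}$$

These conventions apply to rectangular matrices column by column. For instance, $\mathbf X\approx X$.

### A.1 One smoother

Put

$$u_{ij}=\frac{Z_j-Z_i}{h},\qquad w_{ij}=K(u_{ij}),\qquad N_{ij}=\frac{w_{ij}}{\sum_kw_{ik}},\qquad R_{ij}=|S_{ij}|+N_{ij}.$$

**Lemma A.1** *Under (AS.I), for any distinct points $Z_1,\dots,Z_n$ in a fixed bounded interval, $\|S\|\le\|R\|\le C$ and $\sum_i|S_{ii}|\le C/h$.*

**Proof:** Choose $a\in(0,1]$ with $K\ge K(0)/2$ on $[-a,a]$, and cut the real line into cells of length $ah$. Let $H$ be the hat matrix for fitting a separate line in each cell by ordinary least squares. Then $\sum_jH_{ij}^2=H_{ii}$, and the $H_{ii}$ sum to at most 2 over a cell.

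By the normal equations, row $i$ of $S$ has the form $s_j=w_{ij}\ell(Z_j)$, with $\ell$ a polynomial of degree at most one. Row $i$ of $N$ has the same form with $\ell$ constant. In either case the row reproduces $\ell$, so $\ell(Z_i)=\sum_jw_{ij}\ell(Z_j)^2$. Row $i$ of $H$ also reproduces $\ell$. Applying Cauchy–Schwarz within the cell of $Z_i$,

$$\ell(Z_i)^2=\Big\{\sum_jH_{ij}\ell(Z_j)\Big\}^2\le\frac{2H_{ii}}{K(0)}\sum_jw_{ij}\ell(Z_j)^2=\frac{2H_{ii}}{K(0)}\,\ell(Z_i).$$

Hence $0\le s_i\le2H_{ii}$ and $\sum_js_j^2\le(\max K)\,\ell(Z_i)\le CH_{ii}$. Since $O(1/h)$ cells are occupied, the first bound gives $\sum_i|S_{ii}|\le C/h$.

By the second bound, the squared entries of $R$ in the rows belonging to a cell $J$ sum to at most $C$. These rows involve only points within distance $h$ of $J$, and each point is that close to at most $2/a+2$ cells. Therefore

$$\sum_i(Rv)_i^2\le C\sum_J\ \sum_{j:\ \mathrm{dist}(Z_j,J)\le h}v_j^2\le C\sum_jv_j^2.$$

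Finally, $|S_{ij}|\le R_{ij}$ implies $\|S\|\le\|R\|$. ∎

Since $S$ reproduces lines, Taylor's theorem gives $|((I-S)\mathbf m)_i|\le Ch^2(R\mathbf 1)_i$. For a fixed Lipschitz function $\psi$, the same holds with $h$ in place of $h^2$. Thus

$$\|(I-S)\mathbf m\|=O(h^2),\qquad\|(I-S)\boldsymbol\psi\|=O(h). \tag{6}$$

**Lemma A.2** *Under (AS.I)–(AS.IV), if $v\approx V$, then*

*(a) $S^Tv\approx\mathrm E(V|Z)$;*

*(b) $h^{-2}\langle v,(I-S)\mathbf m\rangle=-\frac12\mu_2\,\mathrm E\{Vm''(Z)\}+o_p(1)$.*

**Proof:** By Lemma A.1 and (6), replacing $(v,V)$ by $(\mathbf V',V')$ changes each side of (a) and (b) by at most $C\|V-V'\|_2+o_p(1)$. We may therefore assume that $v=\mathbf V$ and that $V$ is bounded.

Extend functions of $z$ by zero outside the support. For $\phi\in L^2(\mathbb R)$, let

$$\omega_\phi=\sup_{|t|\le h}\int\{\phi(z+t)-\phi(z)\}^2dz,$$

which tends to 0 with $h$. Let $L$ be bounded and zero outside $[-1,1]$. For any square-integrable $V'$, with $\phi(z)=f(z)\mathrm E(V'|Z=z)$, we have

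$$\mathrm E\Big\{\frac1{nh}\sum_jL(u_{1j})V'_j-\phi(Z_1)\int L\Big\}^2=O\Big(\omega_\phi+\frac1{nh}\Big). \tag{7}$$

Indeed, the term $j=1$ has mean square $O((nh)^{-2})$. Given $Z_1$, the other terms are independent. The expected conditional variance of their sum is at most $(nh^2)^{-1}\mathrm E\{L(u_{12})V_2'\}^2=O(1/(nh))$. Its conditional mean is $(1-1/n)\int L(u)\phi(Z_1+hu)\,du$, which differs from $\phi(Z_1)\int L$ by $O(\omega_\phi+n^{-2})$ in mean square.

Now define $g(z)=\mathrm E(V|Z=z)$ and

$$T_{ij}=\frac{w_{ij}}{nhf(Z_i)},\qquad\nu_{li}=\sum_jT_{ij}u_{ij}^l,\qquad\delta_i=|\nu_{0i}-1|+|\nu_{1i}|+|\nu_{2i}-\mu_2|.$$

Apply (7) with $L(u)=u^lK(u)$ and $V'=1$, and then with $L=K$ and $V'=V/f(Z)$. This yields

$$\mathrm E\delta_1^2=O\Big(\omega_f+\frac1{nh}\Big),\qquad\mathrm E\|T^T\mathbf V-\mathbf g\|^2=O\Big(\omega_g+\frac1{nh}\Big). \tag{8}$$

We claim that, for all $i$ and $j$,

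$$|S_{ij}-T_{ij}|\le C\delta_iR_{ij}. \tag{9}$$

Note that $T_{ij}=\nu_{0i}N_{ij}\le(1+\delta_i)N_{ij}$. If $\delta_i$ is below a small constant $c$, then (9) follows from

$$S_{ij}=T_{ij}\,\frac{\nu_{2i}-\nu_{1i}u_{ij}}{\nu_{0i}\nu_{2i}-\nu_{1i}^2}=T_{ij}\{1+O(\delta_i)\}.$$

If $\delta_i\ge c$, it follows from $|S_{ij}|+T_{ij}\le(1+\delta_i)R_{ij}$.

By (9) and Lemma A.1, $\|(S-T)^T\mathbf V\|^2\le Cn^{-1}\sum_i\delta_i^2V_i^2$. The $\delta_i$ depend only on $\mathbf Z$. So whenever $\mathrm E(V^2|Z)$ is bounded, (8) gives

$$\|S^T\mathbf V-\mathbf g\|^2=O_p\Big(\omega_f+\omega_g+\frac1{nh}\Big). \tag{10}$$

This proves (a).

For (b), inequality (9) and $(R\mathbf 1)_i\ge1$ give $|\sum_jS_{ij}u_{ij}^2-\mu_2|\le C\delta_i(R\mathbf 1)_i$. Expanding $m$ about $Z_i$ and using the uniform continuity of $m''$, we obtain, uniformly in $i$,

$$\Big|h^{-2}((I-S)\mathbf m)_i+\tfrac12\mu_2m''(Z_i)\Big|\le C\{\delta_i+o(1)\}(R\mathbf 1)_i.$$

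The average of the right side is at most $C\{\|\delta\|+o(1)\}\|R\mathbf 1\|=o_p(1)$. Since $V$ is bounded, the law of large numbers gives (b). ∎

**Proof of Theorem 2.1 and Corollary 2.1:** By (2), the conditional bias and variance are

$$\langle U,\mathbf X\rangle^{-1}\langle U,\mathbf m\rangle\qquad\text{and}\qquad\frac{\sigma^2}{n}\langle U,\mathbf X\rangle^{-1}\langle U,U\rangle\langle\mathbf X,U\rangle^{-1}. \tag{11}$$

Lemma A.2(a) gives $U\approx\eta$. Since $\mathrm E(\eta X^T)=\Sigma$, (5) shows that $\langle U,\mathbf X\rangle$ and $\langle U,U\rangle$ both tend to $\Sigma$ in probability. Lemma A.2(b) evaluates $\langle U,\mathbf m\rangle=\langle\mathbf X,(I-S)\mathbf m\rangle$, and $\mathrm E\{Xm''(Z)\}=\mathrm{cov}(X,m''(Z))$. This proves the theorem.

Given the covariates, $\sqrt n\langle U-\boldsymbol\eta,\boldsymbol\varepsilon\rangle$ has mean zero and variance $\sigma^2\langle U-\boldsymbol\eta,U-\boldsymbol\eta\rangle=o_p(1)$. If $nh^4\to0$, then (2) becomes

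$$\sqrt n(\hat\beta-\beta)=\Sigma^{-1}n^{-1/2}\sum_i\eta_i\varepsilon_i+o_p(1).$$

The corollary follows from the central limit theorem for iid vectors. ∎

### A.2 Several smoothers

For $k\ne d$, let $f_{dk}$ be the density of $(Z_d,Z_k)$. The map $\phi\mapsto\mathrm E\{\phi(Z_k)|Z_d\}$ from $L^2(Z_k)$ to $L^2(Z_d)$ has the bounded integral kernel $f_{dk}/(f_df_k)$, so it is compact.

On tuples of mean-zero functions, the operator $(\phi_d)_d\mapsto(\mathrm E\{\sum_k\phi_k|Z_d\})_d$ is therefore the identity plus a compact operator. It is self-adjoint with quadratic form $\|\sum_d\phi_d\|_2^2$, and it is injective by (AS.II′). By the Fredholm alternative it has a bounded inverse. Applying the inverse to $(\mathrm E(X|Z_d))_d$ gives (4). Boundedness of the inverse also gives

$$\mathrm{var}\Big\{\sum_d\phi_d(Z_d)\Big\}\ge c\sum_d\mathrm{var}\{\phi_d(Z_d)\}. \tag{12}$$

The sample version of this operator acts on tuples $t=(t_1,\dots,t_D)$ of vectors in $\mathbb R^n$, normed by $\|t\|^2=\sum_d\|t_d\|^2$:

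$$(Qt)_d=t_d+S_d^*\sum_{k\ne d}t_k.$$

We use the matrix Bernstein inequality (Tropp (2012), Theorem 1.4, applied to both signs). If $B_1,\dots,B_n$ are independent symmetric $q\times q$ matrices with $\mathrm EB_i=0$, $\|B_i\|\le\Lambda$ and $\|\sum_i\mathrm EB_i^2\|\le\tau$, then for $x>0$,

$$\mathrm P\Big(\Big\|\sum_iB_i\Big\|\ge x\Big)\le2q\exp\Big(-\frac{x^2/2}{\tau+\Lambda x/3}\Big).$$

**Lemma A.3** *Under (AS.I), (AS.II′) and (AS.III′), with probability tending to one $Q$ is invertible and $\|Q^{-1}\|\le C$.*

**Proof:** We compare each smoother with an orthogonal projection. Let $\theta_n\to0$ so slowly that $n\theta_nh_d/\log n\to\infty$ for all $d$. Split the support of $Z_d$ into $\lceil1/(\theta_nh_d)\rceil$ equal bins. Let $\mathcal V_d$ be the step functions of $Z_d$ on these bins, and let $\Pi_d$ be the projection of $\mathbb R^n$ that averages within bins.

*Step 1: sample and population inner products agree on step functions.* Let $\xi$ list the indicators of all the bins, for all $d$, each scaled to have $\|\cdot\|_2=1$. Its dimension is at most $n$ for large $n$. Also $|\xi|^2\le\Lambda$ for some $\Lambda=o(n/\log n)$, and $\|\mathrm E\xi\xi^T\|\le D$ because the indicators for each $d$ are orthonormal. Bernstein's inequality, with $B_i=\xi_i\xi_i^T-\mathrm E\xi\xi^T$ and $\tau=n\Lambda D$, gives $\|n^{-1}\sum_iB_i\|=o_p(1)$. Hence

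$$|\langle\mathbf v,\mathbf v'\rangle-\mathrm E(vv')|\le o_p(1)\,\|v\|_2\|v'\|_2 \tag{13}$$

uniformly over $v\in\mathcal V_d$, $v'\in\mathcal V_k$ and all $d,k$.

From now on we work on events whose probability tends to one. By (13), each bin contains between half and twice its expected number of points, so we may identify step functions with their vectors of sample values. Taking $v'=1$ in (13) also controls means. Thus (12) gives

$$\Big\|\sum_dv_d\Big\|^2\ge c\sum_d\|v_d\|^2\qquad\text{for all }v_d\in\mathcal V_d\text{ with sample mean zero.} \tag{14}$$

*Step 2: $\|(I-\Pi_d)S_d\|+\|S_d(I-\Pi_d)\|=o_p(1)$.* Drop the index $d$, and write $p(u)=(1,u)^T$. Then $S_{ij}=\kappa(Z_i,Z_j)/(nh)$, where

$$\kappa(z,z')=(1,0)\,M(z)^{-1}(Kp)\Big(\frac{z'-z}{h}\Big),\qquad M(z)=\frac1{nh}\sum_j(Kpp^T)\Big(\frac{Z_j-z}{h}\Big).$$

By the bin counts, any interval of length $4h$ contains at most $Cnh$ points. For $z$ in the support, one of $[z,z+ah]$ and $[z-ah,z]$ lies in the support, and its first and last thirds each contain at least $cnh$ points. A linear polynomial in $(z'-z)/h$ with unit coefficient vector has absolute value at least $c$ throughout one of these two thirds. Hence $M(z)\ge cI$, uniformly in $z$.

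The functions $Kp$ and $Kpp^T$ are uniformly continuous. Moving $z$ and $z'$ to the midpoints of their bins therefore changes $M$, and then $\kappa$, by $o(1)$ uniformly. Let $S^\circ$ be the matrix obtained from $S$ in this way, so that $S^\circ=\Pi S^\circ\Pi$. Each row and column of $S-S^\circ$ has $O(nh)$ nonzero entries, all of size $o(1/(nh))$. Its absolute row and column sums are thus $o(1)$, so $\|S-S^\circ\|=o(1)$. The claim follows.

*Step 3: $\|(S_d-\Pi_d)\Pi_k\|=o_p(1)$ for $k\ne d$.* Fix $\zeta>0$. By compactness, there is a finite set of Lipschitz functions of $Z_d$ such that every $v\in L^2(Z_k)$ with $\|v\|_2\le1$ satisfies $\|\mathrm E(v|Z_d)-\psi\|_2\le\zeta$ for some $\psi$ in the set.

Take such a $v$ in $\mathcal V_k$, with its $\psi$. Let $\psi^\circ\in\mathcal V_d$ agree with $\psi$ at the bin midpoints, so that $\sup|\psi-\psi^\circ|\to0$. Put $e=\Pi_dv-\psi^\circ\in\mathcal V_d$. By (13), with $e$ held fixed inside the expectation,

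$$\|e\|^2=\langle e,v-\psi^\circ\rangle\le\mathrm E\big[e\{\mathrm E(v|Z_d)-\psi^\circ\}\big]+o_p(1)\|e\|\le\{\zeta+o_p(1)\}\|e\|.$$

So $\|\Pi_dv-\boldsymbol\psi\|\le\zeta+o_p(1)$. Now write

$$(S_d-\Pi_d)v=S_d(I-\Pi_d)v+(S_d-I)(\Pi_dv-\boldsymbol\psi)+(S_d-I)\boldsymbol\psi.$$

By Step 2, Lemma A.1 and (6), this has norm at most $C\zeta+o_p(1)$, uniformly in $v$. Since $\zeta$ is arbitrary and the two norms are equivalent on $\mathcal V_k$ by (13), the claim follows.

*Step 4: conclusion.* Let $\rho_n=o_p(1)$ be the largest of the norms in Steps 2 and 3. Given any $t$, put

$$b=Qt,\qquad r=\|b\|+\rho_n\|t\|,\qquad v_d=\Gamma\Pi_dt_d.$$

The projections $\Gamma$ and $\Pi_d$ commute, so

$$t_d-v_d=(I-\Gamma\Pi_d)b_d-\Gamma(I-\Pi_d)S_d\sum_{k\ne d}t_k.$$

Hence $\|t-v\|\le Cr$, and then $\|Qv\|\le Cr$ by Lemma A.1. By Step 3, $(Qv)_d$ is within $Cr$ of $\Pi_d\sum_kv_k$. Using (14),

$$c\|v\|^2\le\Big\|\sum_kv_k\Big\|^2=\sum_d\Big\langle v_d,\ \Pi_d\sum_kv_k\Big\rangle\le Cr\|v\|.$$

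Thus $\|t\|\le Cr=C\|Qt\|+C\rho_n\|t\|$ for all $t$. The lemma follows once $C\rho_n\le1/2$. ∎

**Proof of Theorem 2.2:** Work on the event of Lemma A.3. For $y\in\mathbb R^n$, the additive fit is $Wy=\sum_dt_d$, where $Qt=(S_d^*y)_d$. With $U=(I-W)^T\mathbf X$, system (3) reduces to $U^T(\mathbf Y-\mathbf X\hat\beta)=0$. Also $W\mathbf 1=0$, so $U^T\mathbf 1=0$. Whenever $U^T\mathbf X$ is nonsingular, the solution is therefore unique and satisfies (2) with $\mathbf m=\sum_d\mathbf m_d$.

Let $A=(A_1,\dots,A_D)$ solve the transposed system $Q^TA=(\mathbf X,\dots,\mathbf X)$, that is,

$$A_d+\sum_{k\ne d}S_k^{*T}A_k=\mathbf X,\qquad d=1,\dots,D. \tag{15}$$

Then $\mathbf X^TWy=\sum_dA_d^T(Qt)_d=\sum_dA_d^TS_d^*y$ for every $y$, so $U=\mathbf X-\sum_kS_k^{*T}A_k$. Since $S_k^*\mathbf 1=0$, (15) gives $\mathbf 1^TA_d=0$, and hence $S_d^{*T}A_d=S_d^TA_d$. Substituting (15) into the formula for $U$, we find

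$$U=(I-S_d)^TA_d\qquad\text{for every }d. \tag{16}$$

This reduces the problem to one smoother at a time. By Lemma A.2(a), $S_k^T\Gamma(\boldsymbol\eta+\boldsymbol\gamma_k)\approx\gamma_k(Z_k)$. In view of (4), the matrices $\boldsymbol\eta+\boldsymbol\gamma_d$ solve (15) up to an error of norm $o_p(1)$. Lemma A.3 then gives $A_d\approx\eta+\gamma_d(Z_d)$. Applying Lemma A.2 to (16), we obtain $U\approx\eta$ and

$$\langle U,\mathbf m_d\rangle=\langle A_d,(I-S_d)\mathbf m_d\rangle=-\frac{\mu_2}{2}h_d^2\,\mathrm{cov}(\gamma_d(Z_d),m_d''(Z_d))+o_p(h_d^2).$$

Since $\mathrm E(\eta X^T)=\Sigma$, the rest of the proof of Theorem 2.1 and Corollary 2.1 applies unchanged. ∎

### A.3 The variance remainder

**Proof of Theorem 3.1:** (a) Put $r_n=n^{-1/2}+1/(nh)$. Since $h+1/(nh)\ge2n^{-1/2}$, we have $r_n=O(h+1/(nh))$. Centering at the sample mean changes $\langle U,U\rangle$ and $\langle U,\mathbf X\rangle$ by $O_p(n^{-1/2})$, because $\|S\|\le C$. We may therefore take $\mathbf X=\mathbf g+\boldsymbol\eta$.

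Then $U=\boldsymbol\eta+\Delta$, with $\Delta=\mathbf g-S^T\mathbf X$. The functions $f$ and $g$ are Lipschitz apart from jumps at the two endpoints, so $\omega_f+\omega_g=O(h)$. By (10), $\langle\Delta,\Delta\rangle=O_p(h+1/(nh))$. Next,

$$\langle\Delta,\boldsymbol\eta\rangle=\langle(I-S)^T\mathbf g,\boldsymbol\eta\rangle-\langle\boldsymbol\eta,S\boldsymbol\eta\rangle.$$

Given $\mathbf Z$, the $\eta_i$ are independent and centered, with bounded fourth moments. Each entry of the first term has conditional mean zero and variance $O(1/n)$. By Lemma A.1, each entry of the second has conditional mean $O(n^{-1}\sum_i|S_{ii}|)=O(1/(nh))$ and variance $O(n^{-2}\sum_{i,j}S_{ij}^2)=O(1/n)$. Also $\langle\boldsymbol\eta,\boldsymbol\eta\rangle=\Sigma+O_p(n^{-1/2})$. Hence

$$\langle U,U\rangle=\Sigma+\langle\Delta,\Delta\rangle+O_p(r_n),\qquad\langle U,\mathbf X\rangle=\Sigma+\langle\mathbf X,(I-S)\mathbf g\rangle+O_p(r_n). \tag{17}$$

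Part (a) follows from (6) and (11).

(b) Here $(I-S)\mathbf g=0$ and $r_n=o(h)$. By (11) and (17),

$$n\sigma^{-2}\,\mathrm{var}(\hat\beta\,|\,\mathbf X,\mathbf Z)=1+\|\Delta\|^2+o_p(h).$$

To bound $\|\Delta\|$ from below, let $\chi(t)=\max(2-t,0)$ and $y_i=\chi(Z_i/h)$. As $S$ reproduces lines, $((I-S)y)_i=0$ unless $1<Z_i/h<3$.

Consider the measure that puts mass $1/(nh)$ at each $Z_j/h$. By Chebyshev's inequality, its integrals of continuous functions over a fixed interval in $[0,4]$ converge in probability to the Lebesgue integrals. The convergence is uniform over bounded equicontinuous families. Applied to the local moments, this shows that the local linear fit to $y$ at $th$ converges to $(K*\chi)(t)$, uniformly in $t\in[1,3]$. Moreover,

$$\int_1^3(K*\chi-\chi)=\tfrac12\int(1-u)^2K(u)\,du-\tfrac12=\frac{\mu_2}{2},\qquad\int_0^2\chi^2=\frac83.$$

Since $g=-\frac12+O(h)$ on $[0,3h]$, and $\langle\boldsymbol\eta,Sy\rangle=O_p(n^{-1/2})=o_p(h)$, it follows that

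$$\langle\Delta,y\rangle=\langle\mathbf g,(I-S)y\rangle-\langle\boldsymbol\eta,Sy\rangle=\frac{\mu_2h}{4}+o_p(h),\qquad\|y\|^2=\frac{8h}{3}+o_p(h).$$

Therefore $\|\Delta\|^2\ge\langle\Delta,y\rangle^2/\|y\|^2=3\mu_2^2h/128+o_p(h)$. ∎

**Remark (other kernels).** Let $K$ be any continuous symmetric function that vanishes outside $[-1,1]$, with $\int K=1$ and $\mu_2\ne0$. Suppose that, for each smoother, the support is an interval, $nh/\log n\to\infty$, and $\sup_z\|M(z)^{-1}\|\le C$ with probability tending to one. Then Theorems 2.1, 2.2 and 3.1(a) and Corollary 2.1 remain true.

To see this, take $R_{ij}=C(nh)^{-1}1\{|Z_i-Z_j|\le h\}$. With probability tending to one, this matrix dominates $|S_{ij}|$ and $|T_{ij}|$, and by the bin counts its row and column sums are bounded. That gives the conclusions of Lemma A.1 and inequality (9). The only other use of positivity was to bound $M(z)^{-1}$. If $K\ge0$, that bound is automatic even when $K(0)=0$: in Step 2, replace $[0,a]$ by a closed subinterval of $[0,1]$ on which $K$ is positive.
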